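\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{Learning Combinatorial Functions from Ranked Lists:\\ Short Lists Square the Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Vitercik, and White showed that comparisons among random bundles suffice to learn which of two new bundles is more valuable, provided their values differ by a factor called the separation. For submodular valuations on $n$ items they obtain separation $\sqrt n$. Their algorithm compares the whole sample with a common collection of landmark bundles. Preference data, however, often arrive as independent pairs or as short ranked lists, with no comparisons between lists.

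We determine what this restriction costs. For error $\epsilon$, lists of length $\tilde O(1/\epsilon)$ give the original separation in polynomial time. Lists of any length from $2$ to $\epsilon^{-(1-c)}$, for constant $c>0$, give only its square: the optimal exponent of $n$ exactly doubles, for every class closed under nonnegative combinations and direct sums. In particular, short lists require separation $n^{2/3-o(1)}$ for submodular functions and $n^{1-o(1)}$ for XOS functions. From pairs alone, efficient statistical query algorithms achieve no finite separation, even for submodular functions of arbitrarily small positive curvature.
\end{abstract}

\section{Introduction}

A seller who wants to understand a consumer's valuation for bundles of goods may have to work with ordinal information. Balcan, Vitercik, and White \cite{BVW} introduced a model for this task. The learner draws bundles from an unknown distribution and asks how they compare. It must then order new pairs of bundles, and it is excused when their values are within a factor $\alpha$, the \emph{separation}. Their algorithm sorts a few random bundles, called landmarks, and locates each of the other $\tilde O(n/\epsilon^3)$ sample bundles among them.

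Now suppose that on each visit the consumer sees $k$ random bundles and ranks those alone. The rankings are free of noise and come from a single valuation, but the seller cannot carry a landmark from one visit to the next. The case $k=2$ is the familiar data set of independent labeled pairs. For an additive valuation, pairs are enough, since each gives a linear inequality in the item weights. For a valuation that is only approximately linear, some pairs give valid inequalities and others do not, and the learner cannot tell which. This leads to our question: \emph{how many bundles must be ranked together to obtain the separation that landmarks give, and what is possible with fewer?}

\subsection{Our Results}

Let $\epsilon$ be the error and $\delta$ the failure probability. Learners may draw polynomially many independent lists of length $k$. We distinguish two regimes:
\[
\text{\emph{long lists:} } k=O\Big(\frac1\epsilon\log\frac{2n}{\epsilon\delta}\Big),
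\qquad
\text{\emph{short lists:} } 2\le k\le \frac{C}{\epsilon^{1-c}}\log^{C}\frac{2n}{\epsilon\delta}.
\]
For long lists the learner chooses the implied constant. For short lists $c\in(0,1)$ and $C$ are arbitrary constants.

In Section~\ref{sec:framework} we show that long lists lose nothing. For functions approximated within a factor $\alpha$ by a power of a linear function, which is the setting of \cite{BVW}, they give separation $\alpha$ in polynomial time (Theorem~\ref{thm:long}). Pairs give separation $\alpha^2$ when computation is unrestricted (Theorem~\ref{thm:pairs}), and short lists cannot avoid the square (Theorem~\ref{thm:lower}). These results combine into an exact statement for every class closed under nonnegative combinations and direct sums. If $\theta$ is the optimal exponent of $n$ in the separation when all comparisons are available, then the optimal exponent is $\theta$ for long lists and $2\theta$ for short lists (Theorem~\ref{thm:law}). For submodular functions the bounds of \cite{BVW} give $1/3\le\theta\le1/2$, and the doubling holds whatever the value is.

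In Section~\ref{sec:sq} we find a further, computational, loss for pairs. No statistical query algorithm with polynomially many queries of inverse polynomial tolerance achieves any finite separation (Theorem~\ref{thm:sq}). This holds even for submodular functions within a factor $1.01$ of additive.

Section~\ref{sec:apps} derives the bounds in Table~\ref{tab:results}. In every row, the lower bound for short lists exceeds the upper bound that \cite{BVW} obtain with landmarks.

\renewcommand{\arraystretch}{1.4}
\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Function Class} & \textbf{Long lists} & \textbf{Short lists} & \textbf{Pairs}\\
 & (upper bound) & (lower bound) & (upper bound)\\ \hline\hline
Subadditive, XOS & $2\sqrt n$ & $n^{1-o(1)}$ & $4n$\\ \hline
Submodular & $\sqrt n$ & $n^{2/3-o(1)}$ & $n$\\ \hline
Submodular, curvature $\le\kappa$ & $\frac1{1-\kappa}$ & $\frac{1-o(1)}{(1-\kappa)^2}$ & $\frac1{(1-\kappa)^2}$\\ \hline
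\end{tabular}
\caption{Separation with polynomially many lists. All functions are monotone, and $\kappa\in(0,1)$ is fixed. The algorithms for long lists run in polynomial time. The last two columns allow unlimited computation.}\label{tab:results}
\end{table}

\subsection{Our Techniques}

The lower bound starts from two types of bundle, $A$ and $B$. Within a type, values vary unpredictably over a range of ratio $\alpha$. If the two ranges barely overlap, the cheapest bundles of one type and the dearest of the other differ by almost $\alpha^2$, so the learner has to find out which type is on top. We arrange the values in eight levels whose types read either $ABBABAAB$ or $BAABABBA$. These words have opposite ends, yet they contain every subsequence of length at most three equally often. Longer Thue--Morse words defeat longer lists, but the extreme levels become exponentially rare. To reach length nearly $1/\epsilon$, we keep the word short and repeat it at many scales, so that a list rarely meets any one scale many times.

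The upper bound faces a problem of resolution. A position in a list of length $k$ determines a bundle's quantile only to within about $1/\sqrt k$, which suggests that $k\approx1/\epsilon^2$ is needed to imitate landmarks. We avoid estimating the quantiles of individual bundles. Instead we estimate, from many lists, how far up the order a proposed \emph{collection} of cheap bundles extends. If it extends too far by more than $\tilde O(1/k)$, its highest member in a fresh list is almost certainly misclassified. This supplies the counterexamples for an equivalence query algorithm.

\subsection{Related Work}

The closest work is \cite{BVW}, from which we take the notion of separation and the idea of keeping only the narrowest intervals that a classifier can bridge. That paper closes by suggesting models with ranked tuples. It builds on the approximation of valuations by Goemans et al.\ \cite{GHIM} and on learning from numerical labels \cite{BH,BCIW,IJB}.

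Ge, Juba, and Vorobeychik \cite{GJV} study independent pairs for exactly linear utilities, where the noiseless problem reduces to learning a halfspace. Negahban et al.\ \cite{NOTX} analyze $k$-wise rankings in a parametric choice model. Cherapanamjeri et al.\ \cite{CDFM} show that triples identify a correlated probit model while pairs do not. In our setting the utility is deterministic, and no constant list length removes the obstruction. Ajtai et al.\ \cite{AFHN} encounter a doubling of error when close comparisons are answered unreliably. Our comparisons are all correct. Optimization with chosen comparison queries is studied in \cite{CA,FW}.

We use several established tools. Subsequence counts of Thue--Morse words give lower bounds for sequence reconstruction \cite{MMSSS}. Simulating equivalence queries by sampling goes back to Angluin \cite{Ang}. The passage from dimension to small hypothesis classes is due to Alon et al.\ \cite{AHHM}. Our statistical query bound follows the method of matching low-order moments, as in \cite{FPV}.

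\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorial Functions}

A class $\F=(\F_n)$ consists of functions $f:2^{[n]}\to\R_{\ge0}$ with $f(\emptyset)=0$. We write $\chi(S)$ for the indicator vector of $S$. A function is \emph{subadditive} if $f(S\cup S')\le f(S)+f(S')$ always holds, and \emph{submodular} if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ always holds. We take both to be monotone. It is \emph{XOS} if it is a maximum of nonnegative additive functions. A submodular function has \emph{curvature} at most $\kappa$ if $f([n])-f([n]\setminus\{i\})\ge(1-\kappa)f(\{i\})$ for all $i$.

The \emph{direct sum} of $f$ and $f'$ on disjoint ground sets $V$ and $V'$ is $S\mapsto f(S\cap V)+f'(S\cap V')$. We call $\F$ \emph{regular} if each $\F_n$ is nonempty and closed under nonnegative linear combinations, and $\F$ is closed under direct sums. The four classes above are regular. In a regular class we may add dummy elements, by taking a direct sum with zero.

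\subsection{Learning Model}

A \emph{comparator} is a map $g$ from pairs of sets to $\{-1,0,1\}$ with $g(S,S')=-g(S',S)$. The value $1$ declares $S'$ the more valuable set. For a target $f$, a distribution $\D$, and $\gamma\ge1$, let
\[
\err_\gamma(g)=\Pr_{S,S'\sim\D}\big[\gamma f(S)<f(S')\text{ and }g(S,S')\ne1\big].
\]
A \emph{$k$-list} consists of $k$ independent draws $S_1,\dots,S_k$ from $\D$ and the signs of all $f(S_i)-f(S_j)$.

\begin{definition}
$\F$ is \emph{learnable from $k$-lists with separation $\gamma(n)$} if some algorithm, for all $f\in\F_n$, $\D$, $\epsilon$, and $\delta$, uses $\mathrm{poly}(n,1/\epsilon,1/\delta)$ independent $k$-lists and returns $g$ with $\err_\gamma(g)\le\epsilon$ with probability at least $1-\delta$. The length $k$ may depend on $n,\epsilon,\delta$.
\end{definition}

The \emph{unrestricted model} provides one list of polynomial length. This is the model of \cite{BVW}, with the oracle applied to sampled sets.

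\begin{definition}
A collection $\cH$ of subsets of $2^{[n]}$ is an \emph{$\alpha$-cut family} for $\F_n$ if it contains $\emptyset$ and $2^{[n]}$, and for every $f\in\F_n$ and $t\ge0$ it contains some $H$ with $\{f\le t\}\subseteq H\subseteq\{f\le\alpha t\}$.
\end{definition}

Following \cite{BVW}, call $\F$ \emph{$\alpha$-approximable} if every $f\in\F$ satisfies $f(S)\le(w\cdot\chi(S))^p\le\alpha f(S)$ for some $w\ge0$ and $p>0$. Halfspaces then form an $\alpha$-cut family: take $w\cdot\chi(S)\le(\alpha t)^{1/p}$.

For lower bounds we use a multiplicative form of the $V_\gamma$-dimension \cite{ABCH}. A family $\A\subseteq2^{[n]}$ is \emph{$\rho$-shattered} if for each $\B\subseteq\A$ some $f\in\F_n$ is at most $1$ on $\B$ and greater than $\rho$ on $\A\setminus\B$. Let $d_n(\rho)$ be the largest size of such a family. Appendix~\ref{app:prelim} derives the following from known facts.

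\begin{lemma}\label{lem:dim}
Let $\F$ be regular and $\rho\ge1$.
\begin{enumerate}
\item If $\A$ is $\rho$-shattered, there is $\rho'>\rho$ such that every map $\A\to[1,\rho']$ extends to a function in $\F_n$.
\item $\F_n$ has a $\rho$-cut family with $\log|\cH|=O\big(n^2(d_n(\rho)+1)\big)$.
\end{enumerate}
\end{lemma}

Finally, to each draw $S\sim\D$ we attach an independent uniform $\omega\in(0,1]$ and define its \emph{rank}
\[
r=\Pr_{\tilde S\sim\D}[f(\tilde S)<f(S)]+\omega\Pr_{\tilde S\sim\D}[f(\tilde S)=f(S)].
\]
The rank is uniform on $(0,1]$. With $G(t)=\Pr[f(\tilde S)\le t]$, we have $f(S)\le t$ if and only if $r\le G(t)$. The learner does not see ranks. By using $\omega$ to break ties, it does see their order within each list.

\section{General Framework for Learning from Ranked Lists}\label{sec:framework}

An \emph{equivalence learner} for $\cH$ with bound $Q$ repeatedly proposes a hypothesis $H\subseteq2^{[n]}$ and receives a set on which $H$ disagrees with a target. If the target belongs to $\cH$, it receives at most $Q$ such counterexamples. The halving algorithm has $Q\le\log_2|\cH|$ \cite{Lit}. For halfspaces over $\{0,1\}^n$, there is an equivalence learner with polynomial bound and polynomial running time \cite{MT}.

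\medskip\noindent\textbf{High Level Description of the Algorithm and Analysis.}
For $0\le a\le b\le1$, call $(a,b)$ \emph{separable} if some $H\in\cH$ has
\[
\Pr[S\notin H,\ r\le a]=\Pr[S\in H,\ r>b]=0.
\]
A procedure $\textsc{Fit}(a,b)$ tries to make both probabilities small. We run it on all pairs from a grid and keep the narrowest successful pair with each midpoint. This leaves $O(1/\epsilon)$ hypotheses, each with error $O(\epsilon)$. A union bound over them would be useless, so we let them vote. On average a set is misclassified by a constant number of hypotheses, and we show that few well-separated pairs are decided by so small a margin.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{An equivalence learner with bound $Q$, and lists of length $k=mM+1$, where $M=\lceil62/\epsilon\rceil$ and $m=\lceil6\ln(20M^2(Q+1)/\delta)\rceil$. The first set drawn in a list is its \emph{probe}, and the others form its \emph{body}.}
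\KwOut{A comparator $g$.}
\begin{minipage}{0.93\linewidth}
\medskip
\textbf{Procedure} $\textsc{Fit}(a,b)$. Start the equivalence learner and repeat:
\begin{enumerate}
\item Obtain its hypothesis $H$ and draw $mM^2$ fresh lists. Let $\hat U$ be the fraction whose body has at least $m$ members of $H$ above the probe. Let $\hat V$ be the fraction whose body has at least $m$ nonmembers of $H$ below the probe.
\item If $\hat U>b+\frac3{2M}$, supply as counterexample the highest member of $H$ in the body of a fresh list.
\item Otherwise, if $\hat V>1-a+\frac3{2M}$, supply the lowest nonmember of $H$ in the body of a fresh list.
\item Otherwise, return $H$.
\end{enumerate}
The procedure fails if the required set does not exist, or if the learner stops or exceeds its bound on counterexamples or time.

\medskip
\textbf{Main algorithm.}
\begin{enumerate}
\item Run $\textsc{Fit}(i/M,j/M)$ for all integers $0\le i\le j\le M$.
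\item For $s=0,\dots,2M$, let $(i_s,j_s)$ minimize $j-i$ among successful pairs with $i+j=s$, and let $H_s$ be its hypothesis. (If there is none, let $H_s=\emptyset$.)
\item Let $v(S)=|\{s:S\notin H_s\}|$ and return $g(S,S')=\sign(v(S')-v(S))$.
\end{enumerate}
\end{minipage}
\caption{Learning a comparator from long lists.}\label{alg:long}
\end{algorithm}

\begin{theorem}\label{thm:long}
Suppose that $\F_n$ has an $\alpha$-cut family with an equivalence learner of bound $Q=\mathrm{poly}(n)$. Then Algorithm~\ref{alg:long} learns $\F$ from long lists with separation $\alpha$. If the cuts are halfspaces, and in particular if $\F$ is $\alpha$-approximable, it can be run in polynomial time.
\end{theorem}

\begin{proof}
Claim~\ref{claim:fit} below shows that, with probability at least $1-\delta$, all calls to \textsc{Fit} have two properties.
\begin{itemize}
\item[(P1)] If $(a,b)$ is separable, then $\textsc{Fit}(a,b)$ succeeds.
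\item[(P2)] If $\textsc{Fit}(a,b)$ returns $H$, then $\Pr[S\notin H,\ r\le a]\le5/M$ and $\Pr[S\in H,\ r>b]\le5/M$.
\end{itemize}
Claim~\ref{claim:vote} shows that these imply $\err_\alpha(g)\le62/M\le\epsilon$. The algorithm draws at most $(M+1)^2(Q+1)(mM^2+1)$ lists. For halfspaces we use the learner of \cite{MT}, and every step takes polynomial time.
\end{proof}

\begin{claim}\label{claim:fit}
With probability at least $1-\delta$, every call satisfies (P1) and (P2).
\end{claim}

\begin{proof}
Consider one iteration, with hypothesis $H$, and put $\mu(y)=\Pr[S\in H,\ r>y]$. The rank of the probe is uniform and independent of the body, so
\[
U:=\E\,\hat U=\int_0^1\Pr\big[\mathrm{Bin}(mM,\mu(y))\ge m\big]\,dy .
\]
Note that $e^{-m/6}\le1/(2M)$. If $\mu(b)\le1/(2M)$, the Chernoff bound makes the integrand at most $e^{-m/6}$ for $y\ge b$, so $U\le b+1/(2M)$. If $\mu(b)\ge5/M$, then $b+5/M\le1$ and $\mu(y)\ge2/M$ for $y\le b+3/M$. There the integrand is at least $1-e^{-m/4}$, so $U\ge b+5/(2M)$.

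By Hoeffding's inequality, $|\hat U-U|<1/M$ except with probability $2e^{-2m}$. Assume this holds. If Step~2 is not triggered, then $\mu(b)<5/M$. If it is triggered, then $\mu(b)>1/(2M)$. In that case the fresh body contains a member of $H$ with rank above $b$, except with probability $e^{-m/2}$. Its highest member of $H$ then has rank above $b$ as well. When $(a,b)$ is separable with witness $H^*$, this set lies in $H\setminus H^*$ almost surely, so it is a true counterexample.

The argument for $\hat V$ is the same, with $r$ replaced by $1-r$ and $H$ by its complement. An iteration therefore goes wrong with probability at most $4e^{-2m}+e^{-m/2}\le5e^{-m/6}$. There are at most $4M^2(Q+1)$ iterations, so with probability at least $1-\delta$ none goes wrong. Then (P2) holds. For separable pairs all counterexamples are true, which gives (P1).
\end{proof}

\begin{claim}\label{claim:vote}
If (P1) and (P2) hold, then $\err_\alpha(g)\le62/M$.
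\end{claim}

\begin{proof}
Let $\Gamma$ be the set of integer pairs $0\le i\le j\le M$ for which $(i/M,j/M)$ is separable. It is closed under decreasing $i$ and increasing $j$. It contains all pairs $(0,j)$ and $(i,M)$, so it has a pair with each sum $s$. By (P1),
\begin{equation}\label{eq:narrow}
(i,j)\in\Gamma\text{ and }i+j=s\quad\Longrightarrow\quad i\le i_s\text{ and }j_s\le j .
\end{equation}
Say that a draw $(S,r)$ is an \emph{exception} for $s$ if $S\notin H_s$ and $r\le i_s/M$, or if $S\in H_s$ and $r>j_s/M$. Take independent draws $(S,r)$ and $(S',r')$, and let $e$ and $e'$ count the indices for which they are exceptions. By (P2), $\E\,e=\E\,e'\le(2M+1)\cdot10/M\le30$.

Put $I=\lceil Mr\rceil$ and $J=\lceil Mr'\rceil-1$. These are independent, and each is uniform on $M$ values. Suppose $\alpha f(S)<f(S')$ and let $t=f(S)$. The pair $(G(t),G(\alpha t))$ is separable and $r\le G(t)\le G(\alpha t)<r'$, so $(I-1,J+1)\in\Gamma$. For each value of $I+J$, at most one pair has $(I-1,J+1)\in\Gamma$ and $(I,J)\notin\Gamma$. Such pairs have total probability at most $2/M$.

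It remains to treat $(I,J)\in\Gamma$. For every $s$, at least one of the inequalities $I\le i_s$ and $j_s\le J$ holds. Otherwise $(i_s+1,j_s-1)$ would be in $\Gamma$, contrary to \eqref{eq:narrow}. Suppose neither draw is an exception for $s$. The first inequality then gives $S\in H_s$, and the second gives $S'\notin H_s$. Hence the vote $\one[S'\notin H_s]-\one[S\notin H_s]$ is nonnegative, and it is $1$ if both inequalities hold. Each exception lowers these bounds by at most $1$.

Let $\Delta_1=\max\{i:(i,J)\in\Gamma\}-I$ and $\Delta_2=J-\min\{j:(I,j)\in\Gamma\}$. By \eqref{eq:narrow}, both inequalities hold whenever $I+J-\Delta_2\le s\le I+J+\Delta_1$. Summing the votes,
\[
v(S')-v(S)\ge\Delta_1+\Delta_2+1-e-e' .
\]
An error thus requires $\Delta_2<e$ or $\Delta_1<e'$. Given $(S,r)$, at most $e$ values of $J$ satisfy $(I,J)\in\Gamma$ and $\Delta_2<e$. The first event therefore has probability at most $\E\,e/M\le30/M$. Conditioning on $(S',r')$ bounds the second in the same way. The total is $62/M$.
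\end{proof}

\subsection{Learning from Pairs}

When two values differ by more than $\alpha^2$, there is room for two consecutive cuts between them. Every set below the first cut loses to every set above the second, and pairs suffice to check such a statement.

\begin{theorem}\label{thm:pairs}
If $\F_n$ has an $\alpha$-cut family $\cH$, then $O(\epsilon^{-4}\log(|\cH|/\delta))$ independent pairs suffice to learn it with separation $\alpha^2$.
\end{theorem}

\begin{proof}
Let $M=\lceil4/\epsilon\rceil$. A \emph{rectangle} is a set $H\times(2^{[n]}\setminus H')$ with $H,H'\in\cH$. It is \emph{consistent} if $f(S)<f(S')$ for every sample pair $(S,S')$ in it. Start with $U=\emptyset$. While some consistent rectangle $R$ has at least a $1/M^2$ fraction of the sample in $R\setminus U$, add $R$ to $U$. This ends within $M^2$ steps. Return $g(S,S')=\one[(S,S')\in U]-\one[(S',S)\in U]$.

For the analysis, let $t_0=0$ and $t_i=\min\{t:G(t)\ge i/M\}$ for $1\le i\le M$. Form the rectangle $R_i$ from the cuts of $f$ at $t_i$ and at $\alpha t_i$. Then
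\[
\{f\le t_i\}\times\{f>\alpha^2t_i\}\ \subseteq\ R_i\ \subseteq\ \{f\le\alpha t_i\}\times\{f>\alpha t_i\},
\]
so $R_i$ is consistent. Let $R^*=\bigcup_iR_i$. When the loop ends, $R^*\setminus U$ contains at most a $1/M$ fraction of the sample, and the event $\{(S,S')\in U,\ f(S)\ge f(S')\}$ contains none of it. There are at most $(|\cH|^2+1)^{M^2}$ possibilities for $U$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ these two events have true probabilities at most $2/M$ and $1/M$.

Suppose finally that $\alpha^2f(S)<f(S')$ and $(S,S')\notin R^*$. With $i=\lceil Mr\rceil$ we have $t_{i-1}\le f(S)\le t_i$, and hence $f(S')\in(\alpha^2t_{i-1},\alpha^2t_i]$. These intervals are disjoint, and $i$ is uniform and independent of $S'$. So this case has probability at most $1/M$. An error of $g$ requires $(S,S')\notin U$ or $(S',S)\in U$, and the three bounds give $\err_{\alpha^2}(g)\le4/M$.
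\end{proof}

\subsection{Lower Bounds}

Define words over $\{A,B\}$ by $u_0=A$, $v_0=B$, $u_{\ell+1}=u_\ell v_\ell$, and $v_{\ell+1}=v_\ell u_\ell$. For odd $\ell$, the word $u_\ell$ begins with $A$ and ends with $B$, and $v_\ell$ does the opposite. Let $c_w(u)$ count the occurrences of $w$ as a subsequence of $u$. We use the known identity \cite{MMSSS}
\begin{equation}\label{eq:tm}
c_w(u_\ell)=c_w(v_\ell)\qquad\text{whenever }|w|\le\ell .
\end{equation}
It follows by induction from $c_w(uv)=c_w(u)+c_w(v)+\sum c_{w'}(u)c_{w''}(v)$, where $w$ is nonempty and the sum is over its splittings $w=w'w''$ into nonempty words.

\begin{lemma}\label{lem:lower}
Let $\F$ be regular, $\ell$ odd, $n\ge2Ln_0$, and $1\le\gamma<\rho^2$. Consider an algorithm that draws $N\ge1$ lists of length $k\ge2$, where
\[
(Nk)^2\le d_{n_0}(\rho)\qquad\text{and}\qquad4N\binom{k}{\ell+1}\le L^{\ell}.
\]
Then for some $f\in\F_n$ and some $\D$, its output satisfies $\E\,\err_\gamma(g)\ge1/(16\cdot4^{\ell}L)$.
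\end{lemma}

\begin{proof}
Let $\A\subseteq2^{[n_0]}$ be a $\rho$-shattered family of size $d=d_{n_0}(\rho)$. Take $L$ groups, each made of two disjoint copies of $[n_0]$, one of type $A$ and one of type $B$. Place $\A$ in every copy, and let $\D$ be uniform on the resulting $2Ld$ sets.

Put $W=2^\ell$, fix $\lambda$ with $\max\{1,\gamma/\rho\}<\lambda<\rho$, and fix values
\[
y_1=1,\qquad\lambda\le y_2<\dots<y_{W-1}\le\rho,\qquad y_W=\lambda\rho>\gamma .
\]
Choose a hidden word uniformly from $\{u_\ell,v_\ell\}$. Independently, give each of the $2Ld$ sets a uniform position among the $W/2$ positions of that word which carry its type. A set in group $j$ with position $i$ receives the value $\rho^{2j}y_i$. For the type that begins the word, all $y_i$ lie in $[1,\rho]$. For the other type they lie in $[\lambda,\lambda\rho]$. By Lemma~\ref{lem:dim}, scaling, and direct sums, some $f\in\F_n$ takes all these values.

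Let $\mathcal E$ be the event that the $Nk$ training sets are distinct and that no list has more than $\ell$ sets from one group. The first condition fails with probability at most $(Nk)^2/(4Ld)\le1/4$. The second fails with probability at most $N\binom k{\ell+1}L^{-\ell}\le1/4$. So $\Pr[\mathcal E]\ge1/2$.

Fix training sets satisfying $\mathcal E$. Since $y_W<\rho^2$, comparisons between different groups are predetermined. The orders within different pairs (list, group) are independent given the word. Consider the $h\le\ell$ sets of one such pair, and an ordering of them in which ties are allowed. If a class of tied sets mixes the two types, the ordering has probability zero. Otherwise the types of its classes spell a word $w$ of length at most $\ell$, and its probability is $(2/W)^h$ times the number of occurrences of $w$ in the hidden word. By \eqref{eq:tm}, the training data have the same law under both words.

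Now condition on $\mathcal E$, the training data, and the algorithm's coins. The word is still uniform, and given the word, the positions of unseen sets are still independent and uniform. Each copy has at least $d-Nk\ge d/2$ unseen sets. Take two unseen sets of opposite types in one group, and name them $S,S'$ so that $g(S,S')\ne1$. With probability $\frac12(2/W)^2$, the set $S$ has position $1$ and $S'$ has position $W$, in which case $g$ errs on $(S,S')$. Therefore
\[
\E\,\err_\gamma(g)\ge\frac12\cdot\frac{L(d/2)^2}{(2Ld)^2}\cdot\frac2{W^2}=\frac1{16W^2L}.
\]
Some fixed $f$ attains at least this average.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that a regular class $\F$ is learnable from short lists with separation $\gamma(n)$. Fix $\xi\in(0,1)$ and let $L=\lceil n^\xi\rceil$. There is a constant $C'$ such that for all large $n$, all $n_0\le n/(2L)$, and all $\rho>1$,
\[
d_{n_0}(\rho)\ge n^{C'}\quad\Longrightarrow\quad\gamma(n)\ge\rho^2 .
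\]
If the list length is constant, the same holds with $L=1$.
\end{theorem}

\begin{proof}
Run the learner with $\epsilon=\delta=1/(40\cdot4^\ell L)$, for an odd constant $\ell$ chosen below. Its expected error is at most $\epsilon+\delta$, which is less than the bound of Lemma~\ref{lem:lower}. It suffices to check the two displayed hypotheses of that lemma.

For large $n$ we have $1/\epsilon\le n$. So the learner draws $N\le n^{C_0}$ lists, where $C_0$ does not depend on $\ell$. If $k$ is constant and $L=1$, take $\ell\ge k$, so that $\binom k{\ell+1}=0$. If $L=\lceil n^\xi\rceil$, the definition of short lists gives $k\le L^{1-c/2}$ for every fixed $\ell$ and large $n$. Choose $\ell$ with $\xi\big((\ell+1)c/2-1\big)>C_0$. Then $4Nk^{\ell+1}\le L^\ell$ for large $n$. In both cases $k\le n$, so $C'=2C_0+2$ suffices.
\end{proof}

We can now compare the models exactly. The \emph{exponent} of $\F$ in a model is the infimum of those $\theta\ge0$ for which $\F$ is learnable in that model with separation $n^\theta$, regardless of running time.

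\begin{theorem}\label{thm:law}
Let $\F$ be regular, and let $\theta^*=\inf\{\theta\ge0:d_n(n^\theta)\text{ is polynomially bounded}\}$. The exponent of $\F$ is $\theta^*$ in the unrestricted model, $\theta^*$ for long lists, and $2\theta^*$ for short lists.
\end{theorem}

\begin{proof}
Let $\theta>\theta^*$. Lemma~\ref{lem:dim} gives an $n^\theta$-cut family with $\log|\cH|$ polynomial. Theorem~\ref{thm:long}, with the halving algorithm, gives separation $n^\theta$ from long lists. One unrestricted list can be split into the lists required. Theorem~\ref{thm:pairs} gives separation $n^{2\theta}$ for every $k\ge2$.

Now let $0<\theta<\theta^*$. For the unrestricted model we argue as in \cite{BVW}. Fix $\epsilon=\delta=1/200$. For infinitely many $n$, there is an $n^\theta$-shattered family whose size $d\ge4$ is at least twice the sample size. Let $\D$ be uniform on it, and use Lemma~\ref{lem:dim} to give its sets independent uniform values in $\{1,\rho'\}$, where $\rho'>n^\theta$. There are at least $d^2/16$ unordered pairs of unseen sets, and each yields an error of weight $1/d^2$ with probability at least $1/4$. The expected error at separation $n^\theta$ is at least $1/64>\epsilon+\delta$. This also rules out long lists.

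For short lists, fix $\xi$ and let $n=\lceil(4n_0)^{1/(1-\xi)}\rceil$, so that $n_0\le n/(2L)$. For infinitely many $n_0$ we have $d_{n_0}(n_0^\theta)\ge n^{C'}$. Theorem~\ref{thm:lower} then gives $\gamma(n)\ge n_0^{2\theta}=\Omega(n^{2\theta(1-\xi)})$. Let $\xi\to0$ and $\theta\to\theta^*$.
\end{proof}

\section{Statistical Query Analysis}\label{sec:sq}

The algorithm of Theorem~\ref{thm:pairs} searches through all rectangles. We now show that a broad family of efficient methods cannot replace this search. A \emph{statistical query} algorithm \cite{Kea} accesses pairs by choosing functions $\phi(S,S',y)\in[-1,1]$, where $y=\sign(f(S')-f(S))$. It receives the expectation of each, up to an adversarial error called the tolerance.

\begin{theorem}\label{thm:sq}
Let $\F$ be regular, and suppose that $d_n(\rho)$ is not polynomially bounded for some constant $\rho>1$. For every $C$ there is $\epsilon_0>0$ such that the following holds for infinitely many $n$. For every $\gamma\ge1$ and every algorithm making $n^C$ statistical queries of tolerance $n^{-C}$, there are $f\in\F_n$, a distribution $\D$, and valid answers for which $\E\,\err_\gamma(g)\ge\epsilon_0$.
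\end{theorem}

We will hide a constant fraction of nearly worthless sets among sets of roughly equal value. The worthless sets lose every comparison with the others. We order the others so as to cancel the effect of this on all low-degree statistics. For $z\in\{0,1\}^h$, let $|z|$ be its Hamming weight and let $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$. Put
\[
Z=\{z\in\{0,1\}^h:\rho^{-1/5}h/2\le|z|\le\rho^{1/5}h/2\}.
\]
The cancellation is expressed by the next claim, which is proved in Appendix~\ref{app:sq}.

\begin{claim}\label{claim:moments}
For every integer $t\ge1$ there are $h\ge t$, $p\in(0,1/4]$, and a random pair $(z,r)$ with the following properties. The variable $r$ is uniform on $(0,1]$, with $z=0$ when $r\le p$ and $z\in Z$ when $r>p$. For an independent copy $(z',r')$ and $y=\sign(r'-r)$,
\[
\E[\chi_T(z)\chi_{T'}(z')]=\E[y\,\chi_T(z)\chi_{T'}(z')]=0
\]
whenever $T$ and $T'$ have size at most $t$ and are not both empty.
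\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Apply Claim~\ref{claim:moments} with $t>6C$. Implied constants depend only on $C$, $t$, and $\rho$. For infinitely many $n_0$ there is a $\rho$-shattered family $\{A_x\}$ of distinct subsets of $[n_0]$ indexed by $X=([n_0]\times\{0,1\})^h$. Take a copy of $[n_0]$ for each $(i,j,b)\in[h]\times[n_0]\times\{0,1\}$, so that $n=2hn_0^2$. For $x=((j_i,b_i))_{i\le h}$, let $S_x$ consist of the set $A_x$ placed in each of the $h$ copies $(i,j_i,b_i)$.

\emph{The distribution.} Choose $\sigma\in\{0,1\}^{h\times n_0}$ uniformly, and let $z_i(x)=\sigma_{i,j_i}\oplus b_i$. For every $\sigma$, a uniform $x$ gives a uniform $z(x)$. Let $\pi$ be the density of the variable $z$ of Claim~\ref{claim:moments} with respect to the uniform distribution. Set $\D(S_x)=\pi(z(x))/|X|$, which is at most $n_0^{-h}$. For each $x$ in the support, draw $r_x$ independently from the law of $r$ given $z=z(x)$.

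\emph{The target.} Give copy $(i,j,b)$ weight $1$ if $\sigma_{i,j}\oplus b=1$, and weight $\zeta>0$ otherwise. The copies met by $S_x$ have total weight $u(x)=|z(x)|+\zeta(h-|z(x)|)$. Let $\bar u=\rho^{-1/5}h/2$. Take $\zeta$ so small that $\gamma\rho h\zeta<\bar u$ and that $\bar u\le u(x)\le\bar u\sqrt\rho$ whenever $z(x)\in Z$. On the support, define
\[
\lambda_x=\rho^{r_x}\ \text{ if }z(x)=0,\qquad\lambda_x=\bar u\,\rho^{(1+r_x)/2}/u(x)\ \text{ if }z(x)\in Z .
\]
These numbers lie in $[1,\rho]$, so by Lemma~\ref{lem:dim} some $f_0\in\F_{n_0}$ has $f_0(A_x)=\lambda_x$. Let $f$ be the weighted direct sum of copies of $f_0$. Then $f(S_x)=\lambda_xu(x)$ is a strictly increasing function of $r_x$. Moreover, $\gamma f(S_x)<f(S_{x'})$ whenever $z(x)=0$ and $z(x')\in Z$.

\emph{One query.} Fix $\phi$, viewed as a function of $(x,x',y)$. Let $\Phi$ be its true expectation. Let $\Phi_0$ be its expectation for independent uniform $x,x'\in X$ and $y\in\{-1,1\}$, a distribution whose expectations we denote by $\E_0$. We claim that over the choice of $\sigma$ and the $r_x$,
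\begin{equation}\label{eq:sq}
\E(\Phi-\Phi_0)^2=O(n_0^{-t}).
\end{equation}
Changing one $r_x$ changes $\Phi$ by at most $4\D(S_x)$. By the Efron--Stein inequality, the variance of $\Phi$ given $\sigma$ is $O(n_0^{-h})$. Its mean given $\sigma$ is $\E_0[\phi\,\psi(z(x),z(x'),y)]$, up to an error $O(n_0^{-h})$ from the event $x=x'$. Here $\psi$ is the density of the triple $(z,z',y)$ of Claim~\ref{claim:moments} with respect to the uniform distribution. Since $\E\,y=0$, the claim gives
\[
\psi(z,z',y)=1+\sum_{\max\{|T|,|T'|\}>t}a_{T,T'}(y)\,\chi_T(z)\chi_{T'}(z'),\qquad|a_{T,T'}(y)|\le2 .
\]
Consider one of these $O(1)$ terms, say with $|T|>t$. Write the square of its contribution as an average over two independent triples $(x,x',y)$ and $(\tilde x,\tilde x',\tilde y)$, and then average over $\sigma$. The result is zero unless, for every $i\in T$, the index $j_i$ of $x$ equals that of $x'$, $\tilde x$, or $\tilde x'$. This has probability at most $(3/n_0)^t$, which proves \eqref{eq:sq}.

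\emph{The output.} Fix the algorithm's coins and answer every query with $\Phi_0$. The resulting queries and comparator $g_0$ do not depend on the instance. By \eqref{eq:sq}, Markov's inequality, and a union bound, all these answers are valid except with probability $O(n^{3C}n_0^{-t})=o(1)$. An oracle that returns $\Phi_0$ whenever it may thus leads to $g_0$ with probability $1-o(1)$.

All but an $o(1)$ fraction of ordered pairs $(x,x')$ have $j_i\ne j_i'$ for every $i$. By antisymmetry, $g_0(S_x,S_{x'})\ne1$ for at least half of them. For each such pair, $z(x)$ and $z(x')$ are independent and uniform over the choice of $\sigma$, so
\[
\E_\sigma\big[\D(S_x)\D(S_{x'})\,\one[z(x)=0,\ z(x')\in Z]\big]=p(1-p)/|X|^2 .
\]
The expected error is therefore at least $p(1-p)/2-o(1)\ge p/4$. Take $\epsilon_0=p/4$ and fix an instance attaining at least the average.
\end{proof}

\section{Application to Classes of Valuation Functions}\label{sec:apps}

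We instantiate the framework with the following theorem of Balcan and Harvey, in the form used by \cite{BVW}.

\begin{theorem}[\cite{BH}]\label{thm:bh}
For $8\le K=2^{o(n^{1/3})}$, there is a family $\A$ of $K$ subsets of $[n]$, each of size $n^{1/3}$, with this property: for every $\B\subseteq\A$, some matroid has rank $8\log K$ on the sets of $\B$ and rank $n^{1/3}$ on the other sets of $\A$.
\end{theorem}

\begin{cor}\label{cor:apps}
The bounds in Table~\ref{tab:results} hold. For constant list length, the lower bounds improve to $\Omega(n)$ for XOS and subadditive functions and to $\Omega(n^{2/3}/\log^2n)$ for submodular functions, with constants depending on the learner. Theorem~\ref{thm:sq} applies to every class in the table.
\end{cor}

\begin{proof}
For each class we give halfspace cuts and a shattered family. There are $2^{O(n^2)}$ halfspaces over $\{0,1\}^n$, so Theorems~\ref{thm:long} and~\ref{thm:pairs} turn the cuts into upper bounds. For lower bounds we apply Theorem~\ref{thm:lower} with $n_0=\lfloor n/(2L)\rfloor$, taking $L=1$ or $\xi$ arbitrarily small.

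\emph{Submodular functions.} The class is $\sqrt n$-approximable \cite{GHIM}. Theorem~\ref{thm:bh} with $K$ a large power of $n$ gives $d_{n_0}(\rho)\ge n^{C'}$ for some $\rho=\Omega(n_0^{1/3}/\log n)$.

\emph{Curvature at most $\kappa$.} We have $f(S)\le\sum_{i\in S}f(\{i\})\le f(S)/(1-\kappa)$ \cite{IJB}. For the lower bound, replace each rank function by $\kappa\cdot\mathrm{rank}(S)+(1-\kappa)|S|$, as in \cite{BVW}. This function has curvature at most $\kappa$, and the ratio of its two values on $\A$ tends to $1/(1-\kappa)$.

\emph{Subadditive and XOS functions.} XOS functions are subadditive, so we give cuts for the larger class. We use greedy peeling, in the spirit of \cite{CD}. Given $f$ and $t$, let $V=\{i:f(\{i\})\le t\}$. Start with $Y=\emptyset$, and add to $Y$ any set $S$ with $f(S)\le t$ and $|S\setminus Y|>\sqrt n$ until none remains. There are at most $\sqrt n$ steps, so $f(Y)\le\sqrt n\,t$. The collection $H=\{S\subseteq V:|S\setminus Y|\le\sqrt n\}$ contains $\{f\le t\}$, and $f\le2\sqrt n\,t$ on it. It is a halfspace, with weights $0$ on $Y$, $1$ on $V\setminus Y$, and $n+1$ elsewhere.

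For the lower bound, take a prime $q$ with $n_0/4\le q^2\le n_0$ and a large constant $h$. Let $\A$ consist of the graphs of the $q^{h+1}$ polynomials of degree at most $h$ over $\mathbb F_q$. They have size $q$ and pairwise intersections of size at most $h$. The XOS function $\frac1h\max_{A\in\A\setminus\B}|S\cap A|$, taken to be zero if $\B=\A$, is at most $1$ on $\B$ and equals $q/h$ on $\A\setminus\B$. So $d_{n_0}(\rho)\ge q^{h+1}\ge n^{C'}$ for all $\rho<q/h$.

In each case the shattered families exceed every polynomial in size at some constant $\rho>1$, which is the hypothesis of Theorem~\ref{thm:sq}.
\end{proof}

\section{Conclusion}

Landmarks affect the separation that can be achieved, and not only the way it is computed. When comparisons are confined to independent short lists, the optimal exponent doubles. It stays doubled until the list length is close to $1/\epsilon$, at which point a polynomial-time algorithm recovers the original guarantees for approximable classes.

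Our bounds leave a window of width $\epsilon^{-o(1)}$ times logarithmic factors around $1/\epsilon$, and we do not know how the separation behaves inside it. Our computational lower bound covers only pairs and only statistical queries. It would be interesting to base it on a standard hardness assumption, and to decide whether triples already permit separation $\alpha^2$ in polynomial time.

\appendix
\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
The first part is a standard consequence of convexity. Choose a witness $f_\B$ for each $\B\subseteq\A$, and let $\rho'>\rho$ be the least of the values $f_\B(A)$ with $A\in\A\setminus\B$. Regard the witnesses as vectors in $\R^\A$. If some $v\in[1,\rho']^\A$ were outside their convex hull, there would be a vector $a$ with $a\cdot f_\B<a\cdot v$ for all $\B$. But $\B=\{A:a_A<0\}$ gives $a\cdot f_\B\ge a\cdot v$. So $v$ is the restriction of a convex combination of witnesses, and that combination belongs to $\F_n$.

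For the second part, associate with $f\in\F_n$ the partial concept that is $1$ on $\{f\le1\}$, is $0$ on $\{f>\rho\}$, and is undefined elsewhere. These concepts have VC dimension $d_n(\rho)$. Alon et al.\ \cite{AHHM} prove that for a partial concept class of VC dimension $d\ge1$ on a domain of size $D$, there are $D^{O(d\log D)}$ total concepts such that each partial concept is extended by one of them. For $d=0$ one total concept suffices. Apply this with $D=2^n$, and add $\emptyset$ and $2^{[n]}$. The extension associated with $f/t$ is a cut for $f$ at $t>0$. A cut at a sufficiently small $t>0$ also serves for $t=0$.
\end{proof}

\section{Proofs from Section~\ref{sec:sq}}\label{app:sq}

\begin{proof}[Proof of Claim~\ref{claim:moments}]
We first construct distributions on $Z$ with prescribed low-degree moments. Let $P\le(h+1)^t$ be the number of sets $T\subseteq[h]$ of size at most $t$. Let $\beta$ be the uniform measure of the complement of $Z$. Since $\beta=e^{-\Omega(h)}$, we may fix $h\ge t$ with $P\beta\le1/4$. The $P\times P$ matrix
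\[
K_{T,T'}=2^{-h}\sum_{z\in Z}\chi_T(z)\chi_{T'}(z)
\]
differs from the identity by at most $\beta$ in each entry. It is therefore invertible, and $K^{-1}$ has norm at most $2$ as an operator on $\ell_\infty$.

For $|c|\le1/(4P)$, solve $Ka=(1,c,\dots,c)$, where the first coordinate corresponds to $\emptyset$. Each coordinate of $a$ is within $2(|c|+\beta)\le1/P$ of the same coordinate of $(1,0,\dots,0)$. Hence $\one_Z\sum_Ta_T\chi_T$ is nonnegative. It is the density of a probability distribution $\nu_c$ on $Z$ under which $\E\,\chi_T=c$ for all $1\le|T|\le t$.

Draw $r$ uniformly. Let $z=0$ if $r\le p$, draw $z\sim\nu_{c_1}$ if $p<r\le1/2$, and draw $z\sim\nu_{c_2}$ if $r>1/2$. Then $\E[\chi_T(z)\mid r]$ is the same function $\eta(r)$ for all $1\le|T|\le t$, with values $1,c_1,c_2$ on the three intervals. We require $\int_0^1\eta(r)\,dr=\int_0^1r\,\eta(r)\,dr=0$, that is,
\[
p+\Big(\frac12-p\Big)c_1+\frac12c_2=0,\qquad\frac{p^2}2+\Big(\frac18-\frac{p^2}2\Big)c_1+\frac38c_2=0 .
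\]
At $p=0$ this system has determinant $1/8$ and solution zero. So for small $p>0$ it has a solution with $|c_1|,|c_2|\le1/(4P)$.

The first expectation in the claim vanishes by independence, since $\int\eta=0$. If $T$ and $T'$ are both nonempty, the second is $\iint\sign(r'-r)\eta(r)\eta(r')\,dr\,dr'$, which vanishes by antisymmetry. If exactly one is empty, it is $\pm\int(1-2r)\eta(r)\,dr=0$.
\end{proof}

\end{document}
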